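\documentclass[article,onecolumn]{IEEEtran}
\usepackage[left=3cm,right=3cm,top=1.5cm,bottom=2cm,includeheadfoot]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrip}{\mathrm{NeuRIP}_s}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{The Restricted Isometry of $\mathrm{ReLU}$ Networks:\\ A Short Proof through Positive Homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A regression model is chosen on finitely many samples, but it is judged on the whole input distribution.
Goe{\ss}mann and Kutyniok showed that, given enough Gaussian samples, the two corresponding norms are uniformly close on shallow $\mathrm{ReLU}$ networks.
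They call this event the Neural Restricted Isometry Property ($\nrip$).

We give a short, self-contained proof of their theorem, which uses neither covering numbers nor chaining.
Since a $\mathrm{ReLU}$ absorbs nonnegative factors, the two neurons in a product can be removed one after the other by the same elementary inequality.
The argument lowers the sample complexity from order $n^5c_w^4du^2/s^2$ to order $n^4c_w^4(d+u)/s^2$, where $n$ is the width, $c_w$ the weight bound, $d$ the input dimension and $u$ the confidence parameter.
Generalization bounds on the sublevel sets of the empirical risk follow in a few lines.
\end{abstract}

\section{Introduction}

A model fitted to data is useful only if its error on the data says something about its error elsewhere.
Since the model depends on the data, the two errors have to be compared uniformly over all hypotheses.
For neural networks with bounded inputs, this is classically done by reducing a network to single neurons at the cost of a norm of its weights \cite{Bar98,BM02,NTS15}, and by removing the activation function with the contraction principle \cite{LT91}.
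Regression with Gaussian inputs does not fit this scheme directly, because the networks are unbounded and the square is not Lipschitz continuous.

Goe{\ss}mann and Kutyniok \cite{GK20} treated this setting through the Neural Restricted Isometry Property ($\nrip$), and their main theorem bounds its sample complexity.
Their proof discretizes the activation patterns of the neurons, bounds covering numbers in the Sub-Gaussian metric, estimates an entropy integral, and applies the chaining theory of quadratic processes \cite{Dir15}.
The closest other result that we know of is due to Dirksen, Genzel, Jacques and Stollenwerk \cite{DGJS22}.
In a study of random layers, they obtain the uniform concentration of products of two $\mathrm{ReLU}$ neurons from Mendelson's theorem on product processes \cite{Men16}.
This route is short, but the difficulty then lies in the cited theorem, which rests on generic chaining.
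For bounded inputs, the Rademacher complexity of such products is bounded in \cite{Bac26}.
For Gaussian inputs, related uniform estimates are derived with nets and truncation in \cite{TXS26}.

In this work, we prove the theorem of \cite{GK20} from the inequalities of Jensen and Markov.
The proof rests on the identity
\begin{align}\label{eq:absorb}
a\,\max(t,0)=\max(at,0) \qquad\text{for } a\geq 0 \, ,
\end{align}
applied when $a$ is the output of another neuron.
A product of two neurons is thus a single $\mathrm{ReLU}$, which contraction removes at no cost, however large $a$ is.
What remains is linear in the parameter of one neuron, so that the supremum over this parameter can be replaced by an average.
Repeating the step removes the other neuron.

The individual tools are known.
Lemma~\ref{lem:contraction} is a special case of the contraction principle of Ledoux and Talagrand \cite[(4.20)]{LT91}, and we include a direct proof.
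Iterating contraction inside an exponential moment is an idea of Golowich, Rakhlin and Shamir \cite{GRS18}, who remove the layers of a deep network in this way.
Fixed multipliers are absorbed by homogeneity before a contraction in, for example, \cite{LKGB26}.
Replacing a supremum by an average is the simplest case of the PAC-Bayesian method, as used for random vectors and matrices in \cite{CG17,Zhi24}.
Our contribution is the observation that \eqref{eq:absorb} lets these tools handle a product in which both factors vary and are unbounded.
We claim novelty only for this argument, and not for the order of the product estimate, which chaining also provides.

Section~\ref{sec:assumptions} fixes the setting.
In Section~\ref{sec:empiric}, we state the result of \cite{GK20} (Theorem~\ref{thm:neurip}) and the stronger estimate from which we derive it (Theorem~\ref{thm:additive}).
Section~\ref{sec:generalization} draws the consequences for network recovery and agnostic learning.
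Section~\ref{sec:size} contains the complete proofs of Theorems~\ref{thm:neurip} and~\ref{thm:additive} and does not depend on Section~\ref{sec:generalization}.
We close with an outlook in Section~\ref{sec:conclusion}.

\section{Notation and Assumptions}\label{sec:assumptions}

We write $\phi(t):=\max(t,0)$ for the $\mathrm{ReLU}$, $\|\cdot\|$ for the Euclidean norm and $B$ for the closed Euclidean unit ball.
A tuple $\bar p=\big((w_i,b_i,\kappa_i)\big)_{i=1}^n$ of weights $w_i\in\rr^d$, biases $b_i\in\rr$ and signs $\kappa_i\in\{\pm1\}$ determines a \emph{shallow network} and its \emph{total weight},
\begin{align*}
\phi_{\bar p}(x):=\sum_{i=1}^n\kappa_i\,\phi\big(\ip{w_i}{x}+b_i\big)
\qquad\text{and}\qquad
\ell(\bar p):=\sum_{i=1}^n\|(w_i,b_i)\| \, .
\end{align*}
The following two assumptions are those of \cite{GK20}.

\begin{assumption}\label{ass:parameter}
The parameter set $\bar P\subset(\rr^d\times\rr\times\{\pm1\})^{\times n}$ admits constants $c_w\geq0$ and $c_b\in[1,3]$ with
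\begin{align*}
\|w_i\|\leq c_w \quad\text{and}\quad -c_b\|w_i\|\leq b_i\leq\sqrt{\ln2}\,\|w_i\|
\qquad\text{for all } \bar p\in\bar P \text{ and } 1\leq i\leq n \, .
\end{align*}
\end{assumption}

We use this assumption only through its consequence $\ell(\bar p)\leq\sqrt{10}\,nc_w$.

\begin{assumption}\label{ass:statistic}
The data $(x_j,y_j)$, $1\leq j\leq m$, are independent copies of a pair $(x,y)\in\rr^d\times\rr$ with law $\mu$, and $x$ is a standard Gaussian vector.
\end{assumption}

Assumption~\ref{ass:statistic} is in force throughout.
For functions $f,f'$ of $(x,y)$, we set
\begin{align*}
\ip{f}{f'}_\mu:=\E\big[f(x,y)f'(x,y)\big]
\qquad\text{and}\qquad
\ip{f}{f'}_m:=\frac1m\sum_{j=1}^m f(x_j,y_j)f'(x_j,y_j) \, ,
\end{align*}
and we denote the associated seminorms by $\|\cdot\|_\mu$ and $\|\cdot\|_m$.

Two properties of the Gaussian distribution will be needed.
First, $\E(\ip{w}{x}+b)^2=\|(w,b)\|^2$, so the triangle inequality gives
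\begin{align}\label{eq:normbound}
\|\phi_{\bar p}\|_\mu\leq\ell(\bar p) \, .
\end{align}
Second, the vector $z=(x,1)\in\rr^{d+1}$ satisfies
\begin{align}\label{eq:subgaussian}
\E\exp\Big[\tfrac14\ip{\theta}{z}^2\Big]\leq2 \qquad\text{for all } \theta\in B \, .
\end{align}
Indeed, for $\theta=(w,b)\in B$ we have $\ip{\theta}{z}=\|w\|\gamma+b$ with a standard normal variable $\gamma$.
Hence $\ip{\theta}{z}^2\leq\gamma^2+1$, and $\E\exp[(\gamma^2+1)/4]=\sqrt2\,e^{1/4}<2$.

\section{Concentration of the Empirical Norm}\label{sec:empiric}

A learning algorithm can evaluate the empirical norm $\|\cdot\|_m$, whereas its success is measured in the norm $\|\cdot\|_\mu$.
The following event allows one to pass between the two.

\begin{definition}[\cite{GK20}]
For $s\in(0,1)$ and a parameter set $\bar P$, the \textbf{Neural Restricted Isometry Property} $\nrip(\bar P)$ is the event that
\begin{align*}
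(1-s)\|\phi_{\bar p}\|_\mu^2\leq\|\phi_{\bar p}\|_m^2\leq(1+s)\|\phi_{\bar p}\|_\mu^2
\qquad\text{for all } \bar p\in\bar P \, .
\end{align*}
\end{definition}

Our aim is to prove the following result, which is Theorem~1 of \cite{GK20}.

\begin{theorem}\label{thm:neurip}
There are universal constants $C_1,C_2$ with the following property.
Let $\bar P$ satisfy Assumption~\ref{ass:parameter}, and let $\|\phi_{\bar p}\|_\mu\geq1$ for all $\bar p\in\bar P$.
If $u\geq2$, $s\in(0,1)$ and
\begin{align}\label{eq:gk}
m\geq n^3c_w^2\left(8c_b+d+\frac{\ln2}{4}\right)\max\left(C_1\frac us\,,\,C_2n^2c_w^2\left(\frac us\right)^2\right) \, ,
\end{align}
then $\nrip(\bar P)$ holds with probability at least $1-17\exp[-u/4]$.
\end{theorem}

We derive it from an estimate that refers neither to a parameter set nor to the width.
Both proofs are given in Section~\ref{sec:size}.

\begin{theorem}\label{thm:additive}
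Let $\delta\in(0,1]$, $u>0$ and $m\geq2^{12}(2d+2+u)/\delta^2$.
With probability at least $1-2e^{-u}$, all shallow networks of all widths satisfy
\begin{align*}
\Big|\,\|\phi_{\bar p}\|_m^2-\|\phi_{\bar p}\|_\mu^2\,\Big|\leq\delta\,\ell(\bar p)^2 \, .
\end{align*}
\end{theorem}

The proof of Theorem~\ref{thm:neurip} will show that one can take $C_2=100\cdot2^{12}$ and any $C_1$.
It gives the larger probability $1-2e^{-u}$, and in place of \eqref{eq:gk} it only needs
\begin{align}\label{eq:improved}
m\geq C_2\,n^4c_w^4\,\frac{2d+2+u}{s^2} \, .
\end{align}
Condition \eqref{eq:gk} implies \eqref{eq:improved}, because for $u\geq2$ and $c_b\geq1$ we have
\begin{align}\label{eq:compare}
2d+2+u\leq\tfrac12du^2+4u^2\leq\tfrac12(8c_b+d)\,u^2 \, .
\end{align}

The order $d/\delta^2$ in Theorem~\ref{thm:additive} cannot be improved.
Since $\ip{w}{x}=\phi(\ip{w}{x})-\phi(-\ip{w}{x})$, the theorem bounds the error of the sample covariance matrix by $4\delta$ in the operator norm.
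For $m\geq d$, this error is of order $\sqrt{d/m}$ \cite{KL17}.

\section{Uniform Generalization on Sublevel Sets}\label{sec:generalization}

Following \cite{GK20}, we assume of a training algorithm only that it returns a point of the \emph{sublevel set}
\begin{align*}
\bar Q_{y,\xi}:=\big\{\bar q\in\bar P\,:\,\|\phi_{\bar q}-y\|_m\leq\xi\big\} \, .
\end{align*}
In this section, $\bar P$ is any parameter set on which $\ell\leq L$.
We begin with labels that are generated by a network.

\begin{theorem}\label{thm:recovery}
Let $\bar p^*\in\bar P$ satisfy $y_j=\phi_{\bar p^*}(x_j)$ for all $j$.
Let $t>\xi\geq0$, $u>0$ and
\begin{align*}
m\geq2^{16}L^4\,\frac{2d+2+u}{(t^2-\xi^2)^2} \, .
\end{align*}
With probability at least $1-2e^{-u}$, every $\bar q\in\bar Q_{y,\xi}$ satisfies $\|\phi_{\bar q}-\phi_{\bar p^*}\|_\mu\leq t$.
\end{theorem}
\begin{proof}
The difference $f=\phi_{\bar q}-\phi_{\bar p^*}$ is a network of total weight at most $2L$.
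If $t\geq2L$, the claim follows from \eqref{eq:normbound}.
Otherwise, Theorem~\ref{thm:additive} applies with $\delta=(t^2-\xi^2)/(4L^2)$ and gives $\|f\|_\mu^2\leq\|f\|_m^2+t^2-\xi^2\leq t^2$.
\end{proof}

With $L=\sqrt{10}\,nc_w$ and \eqref{eq:compare}, this contains Theorem~2 of \cite{GK20}.
For general labels, we treat the residual as one more input coordinate.

\begin{theorem}\label{thm:agnostic}
Let $\bar p^*\in\bar P$, and let the residual $\zeta:=\phi_{\bar p^*}(x)-y$ satisfy $\E\exp[\zeta^2/c_*^2]\leq2$ for some $c_*>0$.
Let $\delta\in(0,1]$, $u>0$ and $m\geq2^{12}(2d+4+u)/\delta^2$.
For $\omega\geq0$, set $\xi=\sqrt{\|\zeta\|_m^2+\omega^2}$.
With probability at least $1-2e^{-u}$, every $\bar q\in\bar Q_{y,\xi}$ satisfies
\begin{align*}
\|\phi_{\bar q}-y\|_\mu^2\leq\|\zeta\|_\mu^2+\omega^2+8L(L+c_*)\,\delta \, .
\end{align*}
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:product} below with $z=(x,1,2\zeta/c_*)/\sqrt2\in\rr^{d+2}$.
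For $\theta\in B$, the Cauchy--Schwarz inequality gives $\frac14\ip{\theta}{z}^2\leq\frac12\big(\frac14(\gamma^2+1)+\zeta^2/c_*^2\big)$ with a standard normal variable $\gamma$.
By convexity of the exponential, $z$ satisfies \eqref{eq:subgaussian}.

In the notation of that lemma, $f=\phi_{\bar q}-\phi_{\bar p^*}$ is a combination of functions $g_\theta$ whose absolute coefficients sum to at most $2\sqrt2L$.
Moreover, $2\zeta=\sqrt2c_*(g_{\theta_0}-g_{-\theta_0})$ with $\theta_0=(0,\dots,0,1)$.
On the event $\Delta\leq\delta$, inequality \eqref{eq:bilinear} therefore yields
\begin{align*}
\ip{f}{f+2\zeta}_\mu\leq\ip{f}{f+2\zeta}_m+8L(L+c_*)\,\delta \, .
\end{align*}
The left side equals $\|\phi_{\bar q}-y\|_\mu^2-\|\zeta\|_\mu^2$.
The first term on the right equals $\|\phi_{\bar q}-y\|_m^2-\|\zeta\|_m^2$, which is at most $\omega^2$.
\end{proof}

Theorem~\ref{thm:agnostic} is a counterpart of Theorem~3 of \cite{GK20} with a different condition on $m$, and not a restatement of it.
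As $m\to\infty$ and $\delta\to0$, its bound on $\|\phi_{\bar q}-y\|_\mu$ tends to $(\|\zeta\|_\mu^2+\omega^2)^{1/2}$, whereas the limit in \cite{GK20} is $3\|\zeta\|_\mu+\omega$.

\section{Size Control of Products of Neurons}\label{sec:size}

The square of a network is a combination of products of two neurons, and we control these products through an exponential moment.
Let $\eps_1,\dots,\eps_m$ be independent uniform random signs, which are independent of all other variables.
The first lemma removes a $\mathrm{ReLU}$ from such a moment.

\begin{lemma}\label{lem:contraction}
Every nonempty bounded set $T\subset\rr^m$ satisfies
\begin{align*}
\E\sup_{t\in T}\exp\Big[\sum_{j}\eps_j\phi(t_j)\Big]\leq\E\sup_{t\in T}\exp\Big[\sum_{j}\eps_jt_j\Big] \, .
\end{align*}
\end{lemma}
\begin{proof}
As $T$ is arbitrary, it suffices to show that applying $\phi$ to a single coordinate $t_k$ does not increase the right side.
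Fix the signs $\eps_j$ with $j\neq k$, and put
\begin{align*}
\rho(t):=\exp\Big[\sum_{j\neq k}\eps_jt_j\Big] \, ,\qquad
M_0:=\sup_{t\in T}\rho(t) \, ,\qquad
M_\pm:=\sup_{t\in T}\rho(t)e^{\pm t_k} \, .
\end{align*}
From $2\leq e^{t_k}+e^{-t_k}$ we get $2M_0\leq M_++M_-$.
Since $e^{\phi(t_k)}=\max(e^{t_k},1)$ and $e^{-\phi(t_k)}=\min(e^{-t_k},1)$, it follows that
\begin{align*}
\sup_{t\in T}\rho(t)e^{\phi(t_k)}+\sup_{t\in T}\rho(t)e^{-\phi(t_k)}
&\leq\max(M_+,M_0)+\min(M_-,M_0)\\
&\leq\max(M_++M_-\,,\,2M_0)=M_++M_- \, .
\end{align*}
Dividing by two gives the required inequality between the averages over $\eps_k$.
\end{proof}

The second lemma is the key step.
It replaces one neuron in a product by a factor that no longer takes part in the supremum.

\begin{lemma}\label{lem:removal}
Let $z_1,\dots,z_m\in\rr^D$ be fixed, let $A\subset[0,\infty)^m$ be nonempty and bounded, and let $V$ be uniformly distributed on the ball $2B\subset\rr^D$.
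Then
\begin{align*}
\E\sup_{a\in A,\,\theta\in B}\exp\Big[\sum_j\eps_ja_j\,\phi(\ip{\theta}{z_j})\Big]
\leq2^D\,\E\sup_{a\in A}\exp\Big[\sum_j\eps_ja_j\,|\ip{V}{z_j}|\Big] \, .
\end{align*}
\end{lemma}
\begin{proof}
For $\theta\in B$, the ball $\theta+B$ lies in $2B$.
So the event $V\in\theta+B$ has probability $2^{-D}$, and conditionally on it $V$ has mean $\theta$.
For every $r\in\rr^D$, Jensen's inequality gives
\begin{align}\label{eq:average}
e^{\ip{\theta}{r}}\leq\E\big[e^{\ip{V}{r}}\,\big|\,V\in\theta+B\big]\leq2^D\,\E\,e^{\ip{V}{r}} \, .
\end{align}
By \eqref{eq:absorb}, we have $a_j\phi(\ip{\theta}{z_j})=\phi(a_j\ip{\theta}{z_j})$.
We apply Lemma~\ref{lem:contraction}, then \eqref{eq:average} with $r=\sum_j\eps_ja_jz_j$, and move the supremum over $a$ inside the expectation over $V$.
This bounds the left side of the claim by
\begin{align*}
\E\sup_{a\in A,\,\theta\in B}\exp\Big[\sum_j\eps_ja_j\ip{\theta}{z_j}\Big]
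\leq2^D\,\E\sup_{a\in A}\exp\Big[\sum_j\eps_ja_j\ip{V}{z_j}\Big] \, .
\end{align*}
For fixed $V$, the vectors $(\eps_j\ip{V}{z_j})_j$ and $(\eps_j|\ip{V}{z_j}|)_j$ have the same law, which gives the claim.
\end{proof}

Two applications of Lemma~\ref{lem:removal} leave no supremum at all.

\begin{lemma}\label{lem:product}
Let $z=z(x,y)\in\rr^D$ satisfy \eqref{eq:subgaussian}, and define
\begin{align*}
g_\theta:=\phi(\ip{\theta}{z})
\qquad\text{and}\qquad
\Delta:=\sup_{\theta,\theta'\in B}\big|\ip{g_\theta}{g_{\theta'}}_m-\ip{g_\theta}{g_{\theta'}}_\mu\big| \, .
\end{align*}
If $\delta\in(0,1]$, $u>0$ and $m\geq2^{12}(2D+u)/\delta^2$, then $\PP(\Delta>\delta)\leq2e^{-u}$.
\end{lemma}
\begin{proof}
Put $z_j:=z(x_j,y_j)$, $\tau:=\delta/64$ and $\lambda:=\tau/32$.
Let $h$ range over the products $g_\theta g_{\theta'}$ with $\theta,\theta'\in B$, regarded as functions of $z$.
Then $m\Delta=\max(Z_+,Z_-)$, where
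\begin{align*}
Z_\pm:=\sup_h\ \pm\sum_j\big(h(z_j)-\E h(z)\big) \, .
\end{align*}
These suprema are measurable by continuity in $(\theta,\theta')$.

We start with the usual symmetrization.
Let $(z_j')$ be an independent copy of $(z_j)$.
Then
\begin{align*}
\E e^{\lambda Z_\pm}
\leq\E\sup_h\exp\Big[\lambda\sum_j\eps_j\big(h(z_j)-h(z_j')\big)\Big]
\leq\E\sup_h\exp\Big[2\lambda\sum_j\eps_jh(z_j)\Big] \, .
\end{align*}
The first step is Jensen's inequality in $(z_j')$, where the signs may be inserted because swapping $z_j$ and $z_j'$ preserves the joint law.
The second step uses $e^{a-a'}\leq\frac12(e^{2a}+e^{-2a'})$ and the symmetry of the signs.

Conditionally on $(z_j)$, we apply Lemma~\ref{lem:removal} with $A=\{(2\lambda g_{\theta'}(z_j))_j:\theta'\in B\}$.
Conditionally also on $V$, we apply it again with the one-point set $A=\{(2\lambda|\ip{V}{z_j}|)_j\}$ and an independent copy $V'$ of $V$.
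This gives
\begin{align*}
\E e^{\lambda Z_\pm}
&\leq2^D\,\E\sup_{\theta'\in B}\exp\Big[2\lambda\sum_j\eps_j\,|\ip{V}{z_j}|\,\phi(\ip{\theta'}{z_j})\Big]\\
&\leq4^D\,\E\exp\Big[2\lambda\sum_j\eps_j\,|\ip{V}{z_j}|\,|\ip{V'}{z_j}|\Big]
=4^D\,\E_{V,V'}\Big[\big(\E_z\cosh(\tau Y)\big)^m\Big] \, ,
\end{align*}
where $Y:=\frac14\ip{V/2}{z}\ip{V'/2}{z}$.

Now $|Y|$ is at most the mean of $\frac14\ip{V/2}{z}^2$ and $\frac14\ip{V'/2}{z}^2$, so $\E_ze^{|Y|}\leq2$ by convexity and \eqref{eq:subgaussian}.
Since $\tau\leq1$, comparing power series shows that $\cosh(\tau Y)\leq1+\tau^2(e^{|Y|}-1)$.
Hence $\E_z\cosh(\tau Y)\leq1+\tau^2$ and $\E e^{\lambda Z_\pm}\leq4^De^{m\tau^2}$.
As $\lambda\delta=2\tau^2$ and $m\tau^2\geq2D+u$, Markov's inequality yields
\begin{align*}
\PP(Z_\pm>m\delta)\leq4^De^{m\tau^2-\lambda m\delta}=4^De^{-m\tau^2}\leq e^{-u} \, .
\end{align*}
Adding the bounds for the two signs proves the lemma.
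\end{proof}

It remains to pass from neurons to networks.
For finite combinations $f=\sum_i\alpha_ig_{\theta_i}$ and $f'=\sum_k\alpha_k'g_{\theta_k'}$ with $\theta_i,\theta_k'\in B$, bilinearity gives
\begin{align}\label{eq:bilinear}
\big|\ip{f}{f'}_m-\ip{f}{f'}_\mu\big|\leq\Delta\,\sum_i|\alpha_i|\,\sum_k|\alpha_k'| \, .
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Apply Lemma~\ref{lem:product} with $z=(x,1)$ and $D=d+1$.
After dropping neurons with $(w_i,b_i)=0$, every network reads $\phi_{\bar p}=\sum_i\alpha_ig_{\theta_i}$ with $\alpha_i=\kappa_i\|(w_i,b_i)\|$ and $\theta_i=(w_i,b_i)/\|(w_i,b_i)\|$.
Since $\sum_i|\alpha_i|=\ell(\bar p)$, the claim follows from \eqref{eq:bilinear} with $f=f'=\phi_{\bar p}$ on the event $\Delta\leq\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neurip}]
We may assume that $\bar P$ is nonempty.
Put $L:=\sqrt{10}\,nc_w$.
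By \eqref{eq:normbound} and Assumption~\ref{ass:parameter}, we have $1\leq\|\phi_{\bar p}\|_\mu\leq\ell(\bar p)\leq L$ on $\bar P$.
Hence $\delta:=s/L^2$ lies in $(0,1)$.
For $C_2=100\cdot2^{12}$, the condition on $m$ in Theorem~\ref{thm:additive} is exactly \eqref{eq:improved}, which follows from \eqref{eq:gk} by \eqref{eq:compare}.
With probability at least $1-2e^{-u}\geq1-17e^{-u/4}$, all $\bar p\in\bar P$ therefore satisfy
\begin{align*}
\Big|\,\|\phi_{\bar p}\|_m^2-\|\phi_{\bar p}\|_\mu^2\,\Big|\leq\delta L^2=s\leq s\,\|\phi_{\bar p}\|_\mu^2 \, .
\end{align*}
This is the event $\nrip(\bar P)$.
\end{proof}

The appendix of \cite{GK20} states a variant in which $\|w_i\|/\|\phi_{\bar p}\|_\mu\leq c_w$ replaces the two conditions $\|w_i\|\leq c_w$ and $\|\phi_{\bar p}\|_\mu\geq1$.
It follows by applying Theorem~\ref{thm:neurip} to the normalized networks $\phi_{\bar p}/\|\phi_{\bar p}\|_\mu$.

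\section{Conclusion and Outlook}\label{sec:conclusion}

We have obtained the Neural Restricted Isometry Property by applying one inequality (Lemma~\ref{lem:removal}) once to each factor in a product of two neurons.
The resulting event covers networks of every width at once, and a network enters the bound only through its total weight.
The proof of Theorem~\ref{thm:additive} uses the input distribution only through \eqref{eq:subgaussian}.
After rescaling, it thus applies to all Sub-Gaussian inputs, which addresses the extension beyond the standard Gaussian distribution proposed in \cite{GK20}.

The method has two limitations.
It relies on the homogeneity \eqref{eq:absorb} and so does not directly cover general Lipschitz activation functions.
Also, \eqref{eq:bilinear} ignores cancellations between neurons, and we do not claim that the fourth power of $nc_w$ in \eqref{eq:improved} is optimal.
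It would be interesting to know whether an equally short argument can exploit such cancellations.

\begin{thebibliography}{LKGB26}

\bibitem[Bac26]{Bac26}
F.~Bach.
A spectral framework for closed-form relative density estimation.
arXiv:2605.10668, 2026.

\bibitem[Bar98]{Bar98}
P.~L. Bartlett.
The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network.
\emph{IEEE Transactions on Information Theory}, 44(2):525--536, 1998.

\bibitem[BM02]{BM02}
P.~L. Bartlett and S.~Mendelson.
Rademacher and Gaussian complexities: risk bounds and structural results.
\emph{Journal of Machine Learning Research}, 3:463--482, 2002.

\bibitem[CG17]{CG17}
O.~Catoni and I.~Giulini.
Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression.
arXiv:1712.02747, 2017.

\bibitem[DGJS22]{DGJS22}
S.~Dirksen, M.~Genzel, L.~Jacques, and A.~Stollenwerk.
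The separation capacity of random neural networks.
\emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2108.00207.

\bibitem[Dir15]{Dir15}
S.~Dirksen.
Tail bounds via generic chaining.
\emph{Electronic Journal of Probability}, 20(53):1--29, 2015.

\bibitem[GK20]{GK20}
A.~Goe{\ss}mann and G.~Kutyniok.
The restricted isometry of ReLU networks: generalization through norm concentration.
arXiv:2007.00479, 2020.

\bibitem[GRS18]{GRS18}
N.~Golowich, A.~Rakhlin, and O.~Shamir.
Size-independent sample complexity of neural networks.
In \emph{Conference on Learning Theory}, 2018. arXiv:1712.06541.

\bibitem[KL17]{KL17}
V.~Koltchinskii and K.~Lounici.
Concentration inequalities and moment bounds for sample covariance operators.
\emph{Bernoulli}, 23(1):110--133, 2017.

\bibitem[LKGB26]{LKGB26}
Y.~Lunk, A.~Y. Krasnopolsky, D.~Garreau, and L.~Bungert.
Explaining the saliency map sparsity of adversarially-trained neural networks.
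arXiv:2610.10666, 2026.

\bibitem[LT91]{LT91}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces: Isoperimetry and Processes}.
Springer, 1991.

\bibitem[Men16]{Men16}
S.~Mendelson.
Upper bounds on product and multiplier empirical processes.
\emph{Stochastic Processes and their Applications}, 126(12):3652--3680, 2016.

\bibitem[NTS15]{NTS15}
B.~Neyshabur, R.~Tomioka, and N.~Srebro.
Norm-based capacity control in neural networks.
In \emph{Conference on Learning Theory}, 2015.

\bibitem[TXS26]{TXS26}
B.~Tinaz, C.~Xie, and M.~Soltanolkotabi.
When both layers learn: training dynamics of representing linear models via ReLU networks.
arXiv:2606.04476, 2026.

\bibitem[Zhi24]{Zhi24}
N.~Zhivotovskiy.
Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle.
\emph{Electronic Journal of Probability}, 29, 2024. arXiv:2108.08198.

\end{thebibliography}

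\end{document}
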